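\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\vv}{\bm{v}}
\newcommand{\va}{\bm{\alpha}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\risk}{\mathrm{risk}}
\DeclareMathOperator{\tr}{tr}
\newcommand{\pug}{\textsf{PrivUnitG}}
\newcommand{\fpu}{\textsf{FactorizedPrivUnit}}
\newcommand{\subsel}{\textsf{SubsetSelection}}

\begin{document}

\title{Tight Hardness of Locally Private Estimation via Hidden Histograms}
\author{Claude}
\date{Autonomous unpublished manuscript}
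\maketitle

\begin{abstract}
For frequency estimation under $\eps$-local differential privacy (LDP), essentially the best possible mean squared error can be attained with little communication and computation (Feldman, Nelson, Nguyen, and Talwar; 2022). We show that this fails for general linear queries on the histogram, and we determine exactly how much utility an efficient protocol must give up. Let $Z$ be a standard Gaussian, let $t>0$ solve $t=(e^\eps-1)\E(Z-t)_+$, and let $\rho(\eps)=\sinh^2(\eps/2)/t^2$. For every fixed $\eps>0$, unless $\mathsf{NP}\subseteq\mathsf{BPP}$, no polynomial-time protocol comes within a factor smaller than $\rho(\eps)$ of the optimal error on all workloads. This holds even if the protocol is interactive and is allowed any constant multiple of the non-private sampling error in addition. Conversely, matrix factorization combined with \pug{} achieves every factor larger than $\rho(\eps)$, up to the non-private sampling error. The threshold tends to $\pi/2$ as $\eps\to0$, is about $10.7$ at $\eps=5$, and grows like $e^\eps/(8\eps)$.

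Our main tool is a new reduction. It shows that it is NP-hard to tell whether a subspace of functions contains the centered indicators of a balanced partition, or contains only functions that are approximately dominated by a Gaussian in the convex order. It needs no small-set expansion hypothesis. We turn these subspaces into workloads using the simulator of a zero-knowledge PCP.
\end{abstract}

\section{Introduction}

In federated analytics, a server learns aggregate statistics from reports that devices have randomized before sending. Designers of such systems care about three costs: the length of a report, the running time, and the error at a given level of privacy. Better hardware does nothing for the last of these. When the error decays like $1/n$ in the number of users, losing a factor of ten in the error is the same as losing nine tenths of the users.

The privacy requirement is \emph{local differential privacy}. Each of $n$ users holds an element of a universe of size $k$. A protocol is $\eps$-LDP if changing the element of one user changes the probability of any transcript by a factor of at most $e^\eps$. Values of $\eps$ well above $1$ are of particular interest, because shuffling the reports amplifies their privacy \cite{FMT21}.

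For estimating the histogram itself, the three costs are not in conflict. On a large universe, the optimal mean squared error (MSE) per frequency is essentially
\[
\frac1n\cdot\frac{4e^\eps}{(e^\eps-1)^2}=\frac{1}{n\sinh^2(\eps/2)},
\]
and is attained by \subsel{} \cite{YB18,WHN19}. Feldman, Nelson, Nguyen, and Talwar \cite{FNNT22} asked whether the limit on utility can be reached with efficient communication and computation. Their \textsf{ProjectiveGeometryResponse} essentially reaches it, with $\lceil\log_2k\rceil$ bits per user and server time $O(n+ke^\eps\log k)$.

We study the same question for an arbitrary \emph{workload} of linear queries on the histogram, such as range counts, marginals or kernel sums. Here there is a generic method: map the universe into a Euclidean ball using a matrix factorization \cite{ENU20}, and apply an optimal randomizer for the ball \cite{BDF18,AFT22}. The error of this method is proportional to $1/t^2$, where $t=t(\eps)$ is the unique positive solution of
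\begin{equation}\label{eq:t}
t=(e^\eps-1)\,\E(Z-t)_+,\qquad Z\sim N(0,1).
\end{equation}
The constant $1/t^2$ decays only like $1/(2\eps)$, while the histogram constant $1/\sinh^2(\eps/2)$ decays exponentially. Their ratio is
\[
\rho(\eps)=\frac{\sinh^2(\eps/2)}{t^2};
\]
see Table~\ref{tab:constants}. This ratio is what the set systems of \cite{YB18,FNNT22} gain over the generic method. One would like an algorithm that inspects a workload and obtains this gain, or a part of it, whenever the gain is available.

\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|c|c|c|}
\hline
 & $\eps\to0$ & $\eps=1$ & $\eps=5$ & $\eps=10$ & $\eps\to\infty$\\
\hline
histogram constant $1/\sinh^2(\eps/2)$ \cite{YB18,FNNT22} & $4/\eps^2$ & $3.68$ & $0.0273$ & $0.000182$ & $4e^{-\eps}$\\
\hline
Euclidean constant $1/t^2$ \cite{BDF18,AFT22} & $2\pi/\eps^2$ & $6.33$ & $0.292$ & $0.0941$ & $1/(2\eps)$\\
\hline\hline
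approximability threshold $\rho(\eps)$ (\emph{this work}) & $\pi/2$ & $1.72$ & $10.7$ & $518$ & $e^\eps/(8\eps)$\\
\hline
\end{tabular}
\caption{The two error constants and their ratio. The outer columns hold up to a factor $1+o(1)$. We prove that it is NP-hard to decide which of the first two rows describes the optimal error of a given workload.}\label{tab:constants}
\end{table}

\paragraph{Our main contributions.}
We show that, in the worst case, no part of the gain can be obtained efficiently. Let $\OPT(A)$ denote the asymptotic value of $n$ times the minimax MSE for a workload $A$, over all $\eps$-LDP protocols. Fix any $\eps>0$ and $\eta>0$. We prove that, given a matrix $A$ with entries in $[0,1]$, it is NP-hard under randomized reductions to distinguish
\[
\OPT(A)\le\frac{4e^\eps}{(e^\eps-1)^2}+\eta
\qquad\text{from}\qquad
\OPT(A)\ge\frac1{t^2}-\eta
\]
(Theorem~\ref{thm:gap}). In the first case the good protocol is simple. It is non-interactive, uses private coins and $O(\log k)$ bits, and amounts to hashing the input and running frequency estimation on the hash value. The difficulty lies in finding the hash functions. In the second case the bound holds for all protocols, including biased and fully interactive ones, once $n\ge Ck^3$.

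It follows that, unless $\mathsf{NP}\subseteq\mathsf{BPP}$, no polynomial-time protocol achieves an approximation factor below $\rho(\eps)$ (Theorem~\ref{thm:main}). This remains true if the protocol may also incur any constant multiple of the non-private sampling error. The factor is tight: the generic method achieves every factor above $\rho(\eps)$, plus the non-private sampling error (Theorem~\ref{thm:alg}). That upper bound combines known tools, and we include its proof to identify the constant. If no additive term is allowed, our results place the threshold between $\rho(\eps)$ and $\rho(\eps)+1$. We work with i.i.d.\ data, and Appendix~\ref{sec:fixed} shows that the threshold is the same for fixed datasets. Throughout, $\eps$ is a constant, and the exponent in the running time of the reduction depends on $\eps$ and $\eta$.

\medskip

The proof has to overcome two obstacles. The first is \emph{localization}. Reductions from smooth label cover \cite{GRSW16,BRS17} produce a subspace of functions that, in the unsatisfiable case, look like scale mixtures of Gaussians. This is enough to prove a gap of $\pi/2$. It is not enough for large $\eps$, because a Gaussian supported on an $e^{-\eps}$ fraction of the universe is as useful to a private randomizer, up to a constant, as the indicator of that fraction. Concentration on small sets is usually ruled out by assuming the Small-Set Expansion Hypothesis \cite{RST12,BBH12}. We instead let each element of the universe consist of $2^s$ tuples of label cover vertices, where the scale $s$ is random. A localized function is invisible at small scales and averages out at large ones, so it can be useful at only a few scales. A hash of a shared label ensures that an honest labeling activates exactly one tuple at every scale. This is what makes the constant exact.

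The second obstacle is that one good function does not make a protocol. A protocol must estimate the whole workload, so the workload has to be an average over many good partitions. The reduction must write this average down without knowing any one of the partitions. We start from a zero-knowledge PCP, and take as the workload the probability that two elements of the universe are in the same part under a random honest proof. Each such probability depends on constantly many bits of the proof, so the simulator can estimate it.

\subsection{Related Work}

Optimal constants for histograms and their relation to block designs are studied in \cite{YB18,WHN19,FNNT22,PNL24,Pan26}. For the Euclidean ball, Asi, Feldman, and Talwar \cite{AFT22} prove that \textsf{PrivUnit} \cite{BDF18} is optimal among unbiased non-interactive protocols, and introduce its Gaussian variant \pug. Kairouz, Oh, and Viswanath \cite{KOV16} express optimal randomizers for a class of utilities through a linear program of exponential size. McKenna, Maity, Mazumdar, and Miklau \cite{MMMM20} pose the problem of minimizing the squared error of an $\eps$-LDP mechanism for a given workload, and attack it by numerical optimization. Edmonds, Nikolov, and Ullman \cite{ENU20} ask whether the optimal error for a workload can be achieved efficiently. For small $\eps$ and $\ell_\infty$ error, they show that a factorization mechanism is approximately optimal among non-interactive protocols. We know of no earlier hardness of approximation for optimal LDP linear queries, at any $\eps$. The hardness results for private data release in \cite{DNR09,UV11} are of a different kind: they use cryptographic assumptions and universes too large to enumerate, whereas our protocols receive the whole matrix.

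The closest reduction to ours is the $\pi/2$ hardness of the little Grothendieck problem due to Bri\"et, Regev, and Saket \cite{BRS17}. It builds on smooth label cover \cite{Kho02} and the subspace technique of \cite{GRSW16}. Our Lemma~\ref{lem:flat} is a vector-valued form of the decoding argument in these papers. Bhattiprolu, Guruswami, Lee, and Ren \cite{BGLR24} prove NP-hardness of approximating the sparsest vector in a real subspace, and discuss the difficulty of analytic versions of that problem. Our Theorem~\ref{thm:subspace} settles one analytic version, in which only sets of constant measure count. It does not bound hypercontractive norms, and it makes no claim about expansion in graphs.

Zero-knowledge PCPs were introduced in \cite{KPT97}, and we use the construction of Gur, O'Connor, and Spooner \cite{GOS25}. Broadbent and Grilo \cite{BG20} used local simulation in a similar role, to write down the marginals of an unknown witness when proving that consistency of local density matrices is QMA-hard. The matrices in our satisfiable case are, up to a small perturbation, collision kernels of locality-sensitive hash families \cite{Cha02}. Estimating such kernels privately from hashed histograms is a known idea \cite{CS21}.

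\section{Preliminaries}

We write $\lambda=e^\eps$. For algorithmic statements we take $\eps$ to be rational. For a vector or function $u$ indexed by a finite set, $\|u\|^2$ is the \emph{average} of the squared entries, and $\langle\cdot,\cdot\rangle$ is the corresponding inner product. We write $|u|$ and $u\cdot u'$ for the usual Euclidean norm and dot product. Throughout, $Z$ is a standard Gaussian independent of everything else, and $\phi$ is its density.

A workload is a rational $d\times k$ matrix $A$ with columns $a_x$, $x\in[k]$. The users hold independent samples $X_1,\ldots,X_n$ from an unknown distribution $p$ on $[k]$, and the server outputs an estimate $\hat a$ of $Ap$. A protocol may use public coins and any number of rounds. Each message of a user depends on that user's data and coins and on the transcript so far. The probability (or density) of a complete transcript $y$ therefore has the form $\prod_iL_i(y,X_i)$. For an $\eps$-LDP protocol and a transcript that can occur,
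\begin{equation}\label{eq:ldp}
L_i(y,x)\le\lambda L_i(y,x')\qquad\text{for all }i,x,x'.
\end{equation}

\begin{definition}
The risk of a protocol for $A$ with $n$ users is $\risk=\max_p\E\|\hat a-Ap\|^2$. We let
\[
\OPT(A)=\liminf_{n\to\infty}\ \inf_{\eps\text{-LDP protocols}} n\cdot\risk,
\qquad
r(A)^2=\max_p\E_{x\sim p}\|a_x-Ap\|^2 .
\]
\end{definition}

The risk of the non-private sample mean is $r(A)^2/n$. We have $r(A)\le\max_x\|a_x-c\|$ for any vector $c$. Also $\OPT(A)\ge r(A)^2$: even without privacy, a Dirichlet prior of total mass $\sqrt n$ centered at the maximizing $p$ has Bayes risk $r(A)^2/(1+\sqrt n)^2$.

\begin{definition}
A \emph{polynomial-time scheme} consists of randomized algorithms for the users and the server. They receive $A$ and $n$, run in time polynomial in $n$ and the size of $A$, and form an $\eps$-LDP protocol for every $A$ and $n$. The scheme \emph{achieves factor $\rho'$} if there is a constant $C$ such that
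\[
n\cdot\risk\le\rho'\cdot\OPT(A)+C\,r(A)^2
\]
for every $A$ and every $n$ exceeding some fixed polynomial in the size of $A$.
\end{definition}

We use three known results. The first is the zero-knowledge PCP theorem, with the black-box simulator that its construction provides.

\begin{theorem}[{\cite[Theorem 2 and Definition 2.11]{GOS25}}]\label{thm:zk}
There is a constant $q$ and a polynomial-time algorithm that maps a 3-CNF formula $\Phi$ of size $N$ to a list of checks, each reading at most $q$ bits of a proof $\Pi\in\{0,1\}^{\mathrm{poly}(N)}$, with the following properties. If $\Phi$ is unsatisfiable, every proof fails at least half of the checks. If $\Phi$ is satisfiable, there is a distribution of \emph{honest proofs}, all of which pass every check. Moreover, a randomized polynomial-time simulator, given such a $\Phi$ and any list of at most $N$ positions, samples the joint distribution of these bits of an honest proof.
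\end{theorem}

\begin{theorem}[\cite{Raz98}]\label{thm:raz}
If a two-prover game has value at most $1-c_1<1$ and answer sets of size at most $c_2$, then its $T$-fold parallel repetition has value at most $2^{-cT}$, where $c>0$ depends only on $c_1$ and $c_2$.
\end{theorem}

The third is the Berry--Esseen theorem in Wasserstein distance, for bounded summands.

\begin{theorem}[see \cite{Gol10}]\label{thm:clt}
There is an absolute constant $C_0$ with the following property. Let $G$ be a finite sum of independent mean-zero random variables, each of absolute value at most $\omega$, and let $\sigma^2=\E G^2$. Then $|\E\psi(G)-\E\psi(\sigma Z)|\le C_0\omega$ for every $1$-Lipschitz $\psi$.
\end{theorem}

\section{\fpu{} description and analysis}\label{sec:alg}

We first describe the generic method, which we call \fpu. In this section we use coordinates on $\R^d$ that are orthonormal for $\langle\cdot,\cdot\rangle$. Let $\gamma(A)$ be the minimum Frobenius norm of a matrix $F$ for which we can write
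\[
a_x=c+Fu_x,\qquad |u_x|\le1\quad\text{for all }x,
\]
with a common center $c$. Equivalently, $\gamma(A)^2$ is the minimum of $\tr\Sigma$ subject to $\Sigma\succeq(a_x-c)(a_x-c)^\top$ for all $x$. By taking Schur complements, this is a semidefinite program in $(\Sigma,c)$. Adding one coordinate, which $F$ ignores, lets us assume $|u_x|=1$.

A user with input $x$ applies \pug{} to $u_x$. That is, the user sends a vector $z$ whose density with respect to the standard Gaussian measure is
\[
\frac{1+(\lambda-1)\one[z\cdot u_x>t]}{1+(\lambda-1)\Pr(Z>t)}.
\]
The denominator does not depend on $x$, so this is $\eps$-LDP. Since $\E(Z-t)_+=\phi(t)-t\Pr(Z>t)$, equation \eqref{eq:t} says that the denominator equals $(\lambda-1)\phi(t)/t$. Using $\E[Z\one[Z>t]]=\phi(t)$ and $\E[Z^2\one[Z>t]]=\Pr(Z>t)+t\phi(t)$, we get
\[
\E[z\cdot u_x]=t,\qquad \E[(z\cdot u_x)^2]=1+t^2.
\]
The component of $z$ orthogonal to $u_x$ is an independent standard Gaussian. Hence $z$ has mean $tu_x$ and identity covariance. The server averages the vectors $c+Fz/t$. Given the data, this average is an unbiased estimate of $\frac1n\sum_ia_{X_i}$ with MSE $\gamma(A)^2/(nt^2)$. Thus
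\begin{equation}\label{eq:upper}
n\cdot\risk\le\frac{\gamma(A)^2}{t^2}+r(A)^2 .
\end{equation}

To compare \eqref{eq:upper} with the optimum we need a lower bound, which we will use again for the hardness result. It follows the standard approach of combining the van Trees inequality \cite{GL95} with a bound on the trace of the Fisher information under LDP \cite{BCO20}.

Let $\mu$ be a distribution on $[k]$, and discard the elements outside its support. Let $f=(f_1,\ldots,f_m)$ be mean-zero functions that are orthonormal in $L_2(\mu)$, and let $e_1,\ldots,e_m\in\R^d$ be orthonormal. Define
\[
D=\sum_{j=1}^m\E_\mu\big[f_j(x)\langle e_j,a_x\rangle\big],
\qquad
\tau=\max_{g,L}\frac{\E_\mu[gL]}{\E_\mu[L]},
\qquad
f_{\max}=\max_x|f(x)|,
\]
where $g$ ranges over the span of the $f_j$ with $\E_\mu g^2=1$, and $L$ over functions with values in $[1,\lambda]$. For $\beta\in(0,1)$ let $\theta_0=\beta/(\sqrt m f_{\max})$. Draw $\theta\in[-\theta_0,\theta_0]^m$ with independent coordinates of density $\theta_0^{-1}\cos^2(\pi\theta_j/(2\theta_0))$, and let $p_\theta(x)=\mu(x)(1+\theta\cdot f(x))$. Since $|\theta\cdot f(x)|\le\beta$, this is a distribution.

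\begin{lemma}\label{lem:vt}
For every $\eps$-LDP protocol with $n$ users, on average over this prior,
\[
\E\|\hat a-Ap_\theta\|^2\ge\frac{D^2}{n\tau^2/(1-\beta)^2+\pi^2m^2f_{\max}^2/\beta^2}.
\]
\end{lemma}

\begin{proof}
The transcript $Y$ has likelihood $\prod_i\E_{p_\theta}[L_i(Y,\cdot)]$. The gradient of its logarithm in $\theta$ is $\sum_iG_i$, where
\[
G_i=\frac{\E_\mu[fL_i(Y,\cdot)]}{\E_{p_\theta}[L_i(Y,\cdot)]}
=\E\left[\frac{f(X_i)}{1+\theta\cdot f(X_i)}\ \middle|\ Y,\theta\right].
\]
By \eqref{eq:ldp}, a multiple of $L_i(Y,\cdot)$ takes values in $[1,\lambda]$. The first expression and $p_\theta\ge(1-\beta)\mu$ therefore give $|G_i|\le\tau/(1-\beta)$. Given $\theta$, the vectors $f(X_i)/(1+\theta\cdot f(X_i))$ are independent and have mean zero. They remain independent when we also condition on $Y$, because the likelihood is a product. The second expression thus gives $\E[G_i\cdot G_{i'}\mid\theta]=0$ for $i\ne i'$, and $\E[G_i\mid\theta]=0$.

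Let $G_0$ be the gradient of the logarithm of the prior density, so that $\E|G_0|^2=m\pi^2/\theta_0^2$. Then $G=G_0+\sum_{i=1}^nG_i$ satisfies
\[
\E|G|^2\le n\tau^2/(1-\beta)^2+\pi^2m^2f_{\max}^2/\beta^2 .
\]
We may assume $\hat a$ is bounded, by projecting it onto the convex hull of the columns. Let $\mathrm{err}\in\R^m$ have entries $\langle e_j,\hat a-Ap_\theta\rangle$. The prior density vanishes on the boundary of the cube, so integration by parts in $\theta$ gives
\[
\E[\mathrm{err}\cdot G]=\sum_j\frac{\partial}{\partial\theta_j}\langle e_j,Ap_\theta\rangle=D .
\]
The lemma follows from Cauchy--Schwarz and $|\mathrm{err}|\le\|\hat a-Ap_\theta\|$.
\end{proof}

In particular, letting $n\to\infty$ and then $\beta\to0$ gives $\OPT(A)\ge D^2/\tau^2$.

\begin{theorem}\label{thm:alg}
For every $\eps>0$ and $\eta>0$, \fpu{} is a non-interactive polynomial-time scheme with $n\cdot\risk\le(\rho(\eps)+\eta)\OPT(A)+r(A)^2$ for every $A$ and every $n$.
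\end{theorem}

\begin{proof}
The slack $\eta$ accounts for finite precision, which we treat in Appendix~\ref{sec:precision}. By \eqref{eq:upper}, it remains to show that $\OPT(A)\ge\gamma(A)^2/\sinh^2(\eps/2)$. We may assume $\gamma(A)>0$.

We first bound $\tau$. If $L$ takes values in $[1,\lambda]$ and has mean $\bar L$, its variance is at most $(\lambda-\bar L)(\bar L-1)$. For $g$ with mean zero and variance one, Cauchy--Schwarz gives
\[
\left(\frac{\E_\mu[gL]}{\E_\mu[L]}\right)^2\le\frac{(\lambda-\bar L)(\bar L-1)}{\bar L^2}\le\frac{(\lambda-1)^2}{4\lambda}=\sinh^2(\eps/2).
\]

Next let $C_\mu$ be the covariance matrix of $a_x$ under $\mu$. Take the $e_j$ to be its eigenvectors with positive eigenvalues $\sigma_j^2$, and take $f_j(x)=\langle e_j,a_x-A\mu\rangle/\sigma_j$. Then $D=\tr C_\mu^{1/2}$. So it suffices to show $\max_\mu\tr C_\mu^{1/2}\ge\gamma(A)$. This is a known duality (see \cite{NT24}), and the proof is short. For $\zeta>0$, choose $\mu$ to maximize the trace of $\Sigma_0=(C_\mu+\zeta I)^{1/2}$, and let $c=A\mu$. Moving $\mu$ toward the point mass at $x$ changes $C_\mu$ at the rate $(a_x-c)(a_x-c)^\top-C_\mu$. By optimality,
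\[
(a_x-c)^\top\Sigma_0^{-1}(a_x-c)\le\tr(\Sigma_0^{-1}C_\mu)\le\tr\Sigma_0 .
\]
Hence $\Sigma=(\tr\Sigma_0)\Sigma_0$ is feasible, and $\gamma(A)\le\tr\Sigma_0\le\tr C_\mu^{1/2}+d\sqrt\zeta$. Now let $\zeta\to0$.
\end{proof}

\section{Hidden histograms: construction and analysis}\label{sec:subspace}

In this section we map a formula $\Phi$ to a finite set $U$ and a subspace $H$ of mean-zero functions on $U$. A proof that passes all checks will give a partition of $U$ into $Q$ equal parts whose centered indicators lie in $H$. If $\Phi$ is unsatisfiable, no function in $H$ will be noticeably more useful to a randomizer than a Gaussian.

Fix an integer $Q\ge2$ and a small $\omega\in(0,1)$, and set
\begin{equation}\label{eq:params}
S=\lceil2/\omega^3\rceil,\qquad \Gamma=2^S/\omega,\qquad M=\lceil\Gamma/\omega^2\rceil,\qquad \delta=\omega/(Q\Gamma).
\end{equation}
Two further constants $T$ and $J$ will be chosen in terms of $\delta$. None of these depends on $\Phi$.

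\paragraph{The label cover subspace.}
Take the checks of Theorem~\ref{thm:zk}. We may assume that every check reads at least one bit. We may also assume that every check has an accepting assignment, since otherwise $\Phi$ is visibly unsatisfiable and we can output $U=[Q]$ and $H=\{0\}$.

Let $V$ be the set of $T\times J$ arrays of checks from the list. A \emph{label} of $v\in V$ specifies an accepting assignment for each entry of $v$. We view the set $\Lambda_v$ of these labels as a subset of $\Lambda=\{0,1\}^{qTJ}$. To pick a random neighbor $u$ of $v$, choose one entry uniformly in each row, and replace it by a uniformly random proof position that it reads. A label of $u$ specifies an accepting assignment for each remaining check and a bit for each position. Restriction gives a map $\mathrm{res}_{v,u}$ from labels of $v$ to labels of $u$. This is the usual smooth label cover instance, and it has three properties.
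\begin{itemize}
\item[(P1)] Every fiber of $\mathrm{res}_{v,u}$ has at most $2^{qT}$ elements.
\item[(P2)] Two distinct labels of $v$ have the same restriction with probability at most $1/J$ over $u$. Indeed, they differ at some entry, and that entry must be replaced.
\item[(P3)] If $\Phi$ is unsatisfiable, any labeling of all vertices is consistent on a random edge $(v,u)$, with $v$ uniform, with probability at most $2^{-cT}$. Here $c>0$ depends only on $q$.
\end{itemize}
For (P3), condition on the locations of the replaced entries and on the checks in all other entries. What remains is the $T$-fold repetition of the game in which one prover receives a check and the other receives one of its positions. That game has value at most $1-1/(2q)$, so Theorem~\ref{thm:raz} applies. We choose $T$ so that $2^{-cT}<\delta^3/8$, and then $J\ge(16\cdot4^{qT}/\delta^2)^2$.

Let $H_0$ be the space of real arrays $b=(b(v,\alpha))_{v\in V,\alpha\in\Lambda_v}$ such that, for every $u$ and every label $\alpha'$ of $u$, the sum
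\begin{equation}\label{eq:push}
\bar b(u,\alpha')=\sum_{\alpha:\ \mathrm{res}_{v,u}(\alpha)=\alpha'}b(v,\alpha)
\end{equation}
is the same for all $v$ adjacent to $u$. A proof $\Pi$ that passes all checks induces a label $\ell_\Pi(v)$ for each $v$, and the array $\one[\alpha=\ell_\Pi(v)]$ lies in $H_0$. In the unsatisfiable case, by contrast, few vertices of bounded mass can have a heavy label.

\begin{lemma}\label{lem:flat}
Suppose $\Phi$ is unsatisfiable. Let $W$ be any finite-dimensional inner product space and let $b\in H_0\otimes W$. Then
\[
\Pr_{v\in V}\left[\sum_\alpha\|b(v,\alpha)\|_W^2\le1\ \text{ and }\ \max_\alpha\|b(v,\alpha)\|_W\ge\delta\right]\le\delta .
\]
\end{lemma}

\begin{proof}
Call $v$ \emph{heavy} if it satisfies the two conditions, and give each heavy $v$ a label $\alpha_v$ with $\|b(v,\alpha_v)\|_W\ge\delta$. For each $u$, let $\mathcal L_u$ be the set of labels $\alpha'$ with $\|\bar b(u,\alpha')\|_W\ge3\delta/4$, and give $u$ a uniformly random label from $\mathcal L_u$. Label all remaining vertices arbitrarily.

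Fix a heavy $v$, and call $\alpha$ \emph{large} if $\|b(v,\alpha)\|_W>\delta/(4\cdot2^{qT})$. There are at most $16\cdot4^{qT}/\delta^2\le\sqrt J$ large labels. By (P2), with probability at least $1/2$ over $u$, no two of them have the same restriction. Consider such a $u$. Each sum \eqref{eq:push} contains at most one large label, and by (P1) its other terms have total norm at most $\delta/4$. Hence $\mathrm{res}_{v,u}(\alpha_v)\in\mathcal L_u$. Also, every member of $\mathcal L_u$ is the restriction of a label with $\|b(v,\alpha)\|_W\ge\delta/2$, so $\mathcal L_u$ has at most $4/\delta^2$ members.

If more than a $\delta$ fraction of $V$ were heavy, the labeling would be consistent with probability at least $\delta\cdot\frac12\cdot\frac{\delta^2}4$. This contradicts (P3).
\end{proof}

\paragraph{The universe.}
An element $x\in U$ consists of the following choices, which are independent and uniform when $x$ is uniform:
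\begin{itemize}
\item a scale $s\in[S]$, for which we write $R=2^s$;
\item a vertex $w\in V$;
\item a function $h:\Lambda\to[2^S]$, whose values we read modulo $R$ as elements of $[R]$;
\item for each $j\in[2^S]$, a position $i_j\in[M]$ and $M-1$ vertices of $V$, which form a tuple $\vv_j\in V^M$ when $w$ is inserted at position $i_j$;
\item for each $j\in[2^S]$, a function $\xi_j:\Lambda^M\to[Q]$.
\end{itemize}
Only the indices $j\le R$ will be used. The size $k$ of $U$ is polynomial in the size of $\Phi$ and is a multiple of $Q$. Given $s$, each pair $(\vv_j,i_j)$ is uniform on $V^M\times[M]$. Given $s$ and $w$, these pairs are independent and identically distributed.

\paragraph{The subspace.}
Let $W$ now be the space of mean-zero functions on $[Q]$, with the norm $\|\cdot\|$. An element $B\in H_0^{\otimes M}\otimes W$ is an array of functions $B(\vv,\va)\in W$, indexed by $\vv=(v_1,\ldots,v_M)\in V^M$ and $\va\in\Lambda_{v_1}\times\cdots\times\Lambda_{v_M}$. Define
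\begin{equation}\label{eq:g}
g_B(x)=\sum_{j=1}^R\ \sum_{\va:\ h(\alpha_{i_j})=j}B(\vv_j,\va)\big(\xi_j(\va)\big),
\qquad
H=\{g_B:B\in H_0^{\otimes M}\otimes W\}.
\end{equation}
A rational basis of $H$ can be computed in polynomial time by linear algebra. We define the \emph{mass} of a tuple and its marginals by
\[
\nu(\vv)=\sum_{\va}\|B(\vv,\va)\|^2,\qquad
\nu_i(\vv,\alpha)=\sum_{\va:\ \alpha_i=\alpha}\|B(\vv,\va)\|^2 .
\]
If we condition on all of $x$ except the functions $\xi_j$, then \eqref{eq:g} is a sum of independent mean-zero terms, with total variance
\begin{equation}\label{eq:sigma}
\sigma^2=\sum_{j=1}^R\ \sum_{\alpha\in\Lambda_w:\ h(\alpha)=j}\nu_{i_j}(\vv_j,\alpha).
\end{equation}
Each event $h(\alpha)=j$ has probability $1/R$. Therefore
\begin{equation}\label{eq:iso}
\E_xg_B=0,\qquad\|g_B\|^2=\E_{\vv}\,\nu(\vv).
\end{equation}

For a proof $\Pi$ that passes all checks, apply $\ell_\Pi$ to tuples coordinatewise and define the hash function $\kappa_\Pi:U\to[Q]$ by
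\begin{equation}\label{eq:kappa}
\kappa_\Pi(x)=\xi_j\big(\ell_\Pi(\vv_j)\big),\qquad\text{where }j=h(\ell_\Pi(w)).
\end{equation}

\begin{claim}\label{clm:complete}
The map $\kappa_\Pi$ is balanced, meaning that it takes each value $k/Q$ times. For every $\chi\in W$ we have $\chi\circ\kappa_\Pi\in H$.
\end{claim}

\begin{proof}
The index $j$ and the argument $\ell_\Pi(\vv_j)$ do not depend on the functions $\xi$, so $\kappa_\Pi(x)$ is uniform. The array $B(\vv,\va)=\one[\va=\ell_\Pi(\vv)]\,\chi$ lies in $H_0^{\otimes M}\otimes W$. The $i_j$-th coordinate of $\ell_\Pi(\vv_j)$ is $\ell_\Pi(w)$ for every $j$. So the only term of \eqref{eq:g} that survives has $j=h(\ell_\Pi(w))$, and it equals $\chi(\kappa_\Pi(x))$.
\end{proof}

We now come to the main step. The mass $\nu$ may be concentrated on very few tuples, and Lemma~\ref{lem:flat} says nothing about those tuples. We show that the variance \eqref{eq:sigma} is nevertheless rarely much larger than its mean.

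\begin{lemma}\label{lem:sound}
Suppose $\Phi$ is unsatisfiable. For every $g\in H$ with $\|g\|=1$ and every convex $1$-Lipschitz $\psi:\R\to\R$,
\[
\E_x\psi(g(x))\le\E\psi(Z)+(C_0+3)\omega+2\sqrt{2\omega}.
\]
\end{lemma}

\begin{proof}
Write $g=g_B$, so that $\E\nu=1$ by \eqref{eq:iso}. Call an index $j\le R$ \emph{tame} if
\[
\nu(\vv_j)\le R/\omega\qquad\text{and}\qquad\max_\alpha\nu_{i_j}(\vv_j,\alpha)\le\delta^2\Gamma ,
\]
and let $\mathcal E$ be the event that all $j\le R$ are tame. Tameness does not depend on $h$ or on the $\xi_j$.

\medskip\noindent\emph{Step 1: $\mathcal E$ is likely.}
Fix $i$ and all coordinates of $\vv$ other than $v_i$. Let $b(v_i,\alpha)$ be the list of the functions $B(\vv,\va)/\sqrt\Gamma$ over all $\va$ with $\alpha_i=\alpha$. These lists lie in an orthogonal sum $W'$ of copies of $W$, which does not depend on $v_i$. We have $b\in H_0\otimes W'$ and $\|b(v_i,\alpha)\|_{W'}^2=\nu_i(\vv,\alpha)/\Gamma$. Applying Lemma~\ref{lem:flat} and averaging over the fixed coordinates gives
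\[
\Pr_{\vv}\Big[\nu(\vv)\le\Gamma\text{ and }\max_\alpha\nu_i(\vv,\alpha)\ge\delta^2\Gamma\Big]\le\delta .
\]
By Markov's inequality, $\nu(\vv)>R/\omega$ with probability at most $\omega/R$. Since $R/\omega\le\Gamma$, a union bound over $j$ at each scale gives
\begin{equation}\label{eq:E}
\Pr(\mathcal E^c)\le\omega+2^S\delta\le2\omega .
\end{equation}

\medskip\noindent\emph{Step 2: the variance of the tame part.}
Let $Y_0$ be the sum \eqref{eq:sigma} restricted to tame indices, so that $\sigma^2=Y_0$ on $\mathcal E$. Let $\nu^{(s)}=\nu\cdot\one[\nu\le2^s/\omega]$, and define
\begin{align*}
Y_1&=\frac1R\sum_{j\text{ tame}}\nu(\vv_j),&
Y_2&=\frac1R\sum_{j=1}^R\nu^{(s)}(\vv_j),\\
Y_3&=\frac1M\sum_{i=1}^M\E_{\vv}\big[\nu^{(s)}(\vv)\mid v_i=w\big],&
Y_4&=\E_{\vv}\,\nu^{(s)}(\vv).
\end{align*}
Then $Y_1\le Y_2$ and $Y_4\le1$. We bound the three other consecutive differences.

First condition on everything except $h$. Then $Y_0$ has mean $Y_1$. It is a sum of independent terms, one for each $\alpha\in\Lambda_w$, and each term lies in $[0,\delta^2\Gamma]$. Hence
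\[
\E(Y_0-Y_1)^2\le\delta^2\Gamma\cdot\E Y_1\le\delta^2\Gamma\le\omega^2 .
\]

Next condition on $s$ and $w$. Then $Y_2$ is an average of $2^s$ independent and identically distributed terms with mean $Y_3$. Its variance may be large at some scales, but it is small on average over $s$. For $\nu>0$, the sum of $2^{-s}$ over all $s$ with $2^s\ge\omega\nu$ is at most $2/(\omega\nu)$. Therefore
\[
\E(Y_2-Y_3)^2\le\frac1S\sum_{s=1}^S2^{-s}\,\E_{\vv}\big[\nu^2\one[2^s\ge\omega\nu]\big]
\le\frac{2\,\E\nu}{\omega S}\le\omega^2 .
\]

Finally fix $s$, and let $P_i(w)=\E_{\vv}[\nu^{(s)}\mid v_i=w]-Y_4$. The functions $\vv\mapsto P_i(v_i)$ are the orthogonal projections of $\nu^{(s)}$ onto $M$ mutually orthogonal subspaces. So $\sum_i\E_wP_i(w)^2\le\E_{\vv}(\nu^{(s)})^2\le\Gamma$. By convexity of the square,
\[
\E_w(Y_3-Y_4)^2\le\frac1M\sum_{i=1}^M\E_wP_i(w)^2\le\frac\Gamma M\le\omega^2 .
\]

Since $Y_0-1\le(Y_0-Y_1)+(Y_2-Y_3)+(Y_3-Y_4)$, the three bounds give
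\begin{equation}\label{eq:Y}
\E(Y_0-1)_+\le3\omega .
\end{equation}

\medskip\noindent\emph{Step 3: comparison with a Gaussian.}
Condition on all of $x$ except the $\xi_j$, and suppose $\mathcal E$ holds. Every value of a function $\chi\in W$ is at most $\sqrt Q\|\chi\|$ in absolute value. So every term of \eqref{eq:g} has absolute value at most $\sqrt{Q\delta^2\Gamma}\le\omega$. By Theorem~\ref{thm:clt}, the conditional mean of $\psi(g)$ is at most $\E\psi(\sigma Z)+C_0\omega$. The function $\sigma\mapsto\E\psi(\sigma Z)$ is convex and even, hence nondecreasing on $[0,\infty)$, and it is $1$-Lipschitz. Thus
\[
\E\psi(\sigma Z)\le\E\psi(Z)+(\sigma-1)_+\le\E\psi(Z)+(Y_0-1)_+ .
\]
Together with \eqref{eq:Y}, this yields $\E[(\psi(g)-\psi(Z))\one_{\mathcal E}]\le(C_0+3)\omega$. Outside $\mathcal E$ we use $\E g^2=1$, Cauchy--Schwarz and \eqref{eq:E}:
\[
\E[(\psi(g)-\psi(Z))\one_{\mathcal E^c}]\le\E[(|g|+|Z|)\one_{\mathcal E^c}]\le2\sqrt{2\omega}.\qedhere
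\]
\end{proof}

Taking $\omega$ small enough, we have proved the following.

\begin{theorem}\label{thm:subspace}
For every integer $Q\ge2$ and every $\eta>0$, there is a deterministic polynomial-time reduction from a formula $\Phi$ to a set $U$, whose size is a multiple of $Q$, and a subspace $H$ of mean-zero functions on $U$, with the following properties.
\begin{itemize}
\item If $\Phi$ is satisfiable, every honest proof $\Pi$ gives a balanced map $\kappa_\Pi:U\to[Q]$ such that $H$ contains $\chi\circ\kappa_\Pi$ for every mean-zero $\chi:[Q]\to\R$. Each value $\kappa_\Pi(x)$ can be computed in polynomial time from $O_{Q,\eta}(1)$ bits of $\Pi$, whose positions are determined by $x$.
\item If $\Phi$ is unsatisfiable, then $\E\psi(g)\le\E\psi(Z)+\eta$ for every $g\in H$ with $\|g\|=1$ and every convex $1$-Lipschitz $\psi$.
\end{itemize}
\end{theorem}

The theorem also has a consequence that does not involve privacy.

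\begin{corollary}
Let $p_0\in(0,1)$ be rational, and define $z_0$ by $\Pr(Z>z_0)=p_0$. Given a $k\times k$ orthogonal projection $P$, it is NP-hard to approximate the maximum of $\one_I^\top P\one_I$ over sets $I$ of size $p_0k$ within any factor smaller than $p_0(1-p_0)/\phi(z_0)^2$.
\end{corollary}

\begin{proof}
Choose $Q$ so that $p_0Q$ is an integer, and let $P$ project onto $H$. If $\Phi$ is satisfiable, a union $I$ of $p_0Q$ parts has $\|P\one_I\|^2=p_0(1-p_0)$. Otherwise, for every $I$ of size $p_0k$ and every unit $g\in H$, we have $\langle g,\one_I\rangle\le p_0z_0+\E(g-z_0)_+\le\phi(z_0)+\eta$.
\end{proof}

\section{Hard workloads: from subspaces to protocols}\label{sec:workload}

Let $Q$ be a large constant, and apply Theorem~\ref{thm:subspace} with error $1/Q$. Both the universe and the set of queries will be $U$, so $d=k\ge Q$. If $\Phi$ is satisfiable, define the collision kernel
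\[
K(x,y)=\Pr_\Pi\big[\kappa_\Pi(x)=\kappa_\Pi(y)\big],
\]
where $\Pi$ is a random honest proof. The event in brackets depends on constantly many bits of $\Pi$. After padding $\Phi$ if necessary, the simulator of Theorem~\ref{thm:zk} can sample these bits. For each pair $(x,y)$, the reduction runs the simulator $O(k^4\log k)$ times and records the fraction $\tilde K(x,y)$ of runs that give a collision. By Hoeffding's inequality, if $\Phi$ is satisfiable then with probability at least $0.99$,
\begin{equation}\label{eq:close}
|\tilde K(x,y)-K(x,y)|\le k^{-2}\qquad\text{for all }x,y .
\end{equation}
If $\Phi$ is unsatisfiable, the simulator has no guarantee. A run that exceeds its time bound, or whose bits do not form valid labels, counts as no collision. In all cases the workload $A$ has columns
\[
a_x=\tilde K(x,\cdot)\in[0,1]^U .
\]

Since $\tilde K$ may be arbitrary in the unsatisfiable case, the reduction tests the two properties that we need. Let $f_1,\ldots,f_m$ be an orthonormal basis of $H$, and let $\bar a$ be the vector with all entries $1/Q$. The reduction rejects unless
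\begin{equation}\label{eq:tests}
\max_x\|a_x-\bar a\|^2\le\frac2Q
\qquad\text{and}\qquad
D(\tilde K):=\sum_{j=1}^m\E_{x,y}\big[f_j(x)f_j(y)\tilde K(x,y)\big]\ge1-\frac2Q .
\end{equation}
Both tests can be done exactly, because $D(\tilde K)$ depends on the $f_j$ only through the rational matrix that projects onto $H$. The first test implies $r(A)^2\le2/Q$.

\begin{claim}\label{clm:tests}
If $\Phi$ is satisfiable and \eqref{eq:close} holds, the reduction does not reject.
\end{claim}

\begin{proof}
For a balanced map $\kappa$, the vector $(\one[\kappa(x)=\kappa(y)])_y$ is within distance $Q^{-1/2}$ of $\bar a$. By convexity, $\|a_x-\bar a\|\le Q^{-1/2}+k^{-2}\le\sqrt{2/Q}$.

For the second test, let $\chi_1,\ldots,\chi_{Q-1}$ be an orthonormal basis of the mean-zero functions on $[Q]$. For $\kappa=\kappa_\Pi$,
\[
\one[\kappa(x)=\kappa(y)]=\frac1Q\Big(1+\sum_{l=1}^{Q-1}\chi_l(\kappa(x))\chi_l(\kappa(y))\Big).
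\]
The $f_j$ have mean zero, and each $\chi_l\circ\kappa$ is a unit vector in $H$. Hence
\[
D(K)=\frac1Q\,\E_\Pi\sum_{l}\sum_j\langle f_j,\chi_l\circ\kappa_\Pi\rangle^2=1-\frac1Q .
\]
Since $\E|f_j|\le1$ and $m\le k$, the bound \eqref{eq:close} gives $|D(\tilde K)-D(K)|\le1/k\le1/Q$.
\end{proof}

We next describe a protocol for the satisfiable case. By Carath\'eodory's theorem, $K$ is also the collision kernel of a distribution on at most $k^2+1$ of the maps $\kappa_\Pi$. Let
\[
p_0=\frac1Q\left\lceil\frac Q{\lambda+1}\right\rceil,\qquad p_1=\frac{\lambda p_0}{1+(\lambda-1)p_0}.
\]
A user with input $x$ chooses one of two branches, independently of $x$, and reports the choice.
\begin{itemize}
\item With probability $1-1/Q$, the user samples $\kappa$ from this distribution and applies \subsel{} to $\kappa(x)$. That is, the user picks a set $I\subset[Q]$ of size $p_0Q$, giving weight $\lambda$ to sets that contain $\kappa(x)$ and weight $1$ to the others. The message is $(\kappa,I)$, and the server decodes it as
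\[
\hat a(y)=\frac1Q+\frac{\one[\kappa(y)\in I]-p_0}{p_1-p_0}.
\]
\item With probability $1/Q$, the user applies $k$-ary randomized response and sends the result $x'$. This branch corrects the small difference between $\tilde K$ and $K$. The server decodes the message as
\[
\hat a(y)=\frac1Q+Q\sum_{z\in U}\frac{(\lambda+k-1)\one[z=x']-1}{\lambda-1}\,\big(\tilde K(z,y)-K(z,y)\big).
\]
\end{itemize}
The server outputs the average of the decoded vectors. Both branches are $\eps$-LDP, and a message takes $2\log_2k+O(Q)$ bits.

\begin{lemma}\label{lem:yes}
Suppose $\Phi$ is satisfiable and \eqref{eq:close} holds. For every input $x$, the decoded vector satisfies $\E\hat a=a_x$ and
\[
\E\|\hat a-\bar a\|^2\le\frac{4e^\eps}{(e^\eps-1)^2}+O_\eps(1/Q).
\]
\end{lemma}

\begin{proof}
In the first branch, $I$ contains $\kappa(x)$ with probability $p_1$. So $(\one[l\in I]-p_0)/(p_1-p_0)$ has mean $1$ for $l=\kappa(x)$. These quantities sum to zero over $l\in[Q]$, so by symmetry the mean is $-1/(Q-1)$ for every other $l$. Multiplying by the probability $1-1/Q$ of the branch and averaging over $\kappa$, we find that this branch contributes $K(x,y)-1/Q$ to $\E[\hat a(y)-1/Q]$. In the second branch, the fraction inside the sum has mean $\one[z=x]$, so the contribution is $\tilde K(x,y)-K(x,y)$. Thus $\E\hat a=a_x$.

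Because $\kappa$ is balanced, in the first branch we always have
\[
\|\hat a-\bar a\|^2=\frac{p_0(1-p_0)}{(p_1-p_0)^2}=\frac{(1+(\lambda-1)p_0)^2}{(\lambda-1)^2p_0(1-p_0)}.
\]
The right side equals $4\lambda/(\lambda-1)^2$ at $p_0=1/(\lambda+1)$, and our $p_0$ is within $1/Q$ of this value. In the second branch, the absolute values of the fractions sum to $O_\eps(k)$. By \eqref{eq:close}, $\|\hat a-\bar a\|=O_\eps(Q/k)=O_\eps(1)$, and this branch has probability $1/Q$.
\end{proof}

For the unsatisfiable case we use the prior of Lemma~\ref{lem:vt}, with $\mu$ uniform on $U$, with the basis $f_1,\ldots,f_m$ of $H$, and with $\beta=1/Q$.

\begin{lemma}\label{lem:no}
Suppose $\Phi$ is unsatisfiable and \eqref{eq:tests} holds. For every $\eps$-LDP protocol with $n\ge Q^3k^3$ users, on average over this prior,
\[
n\cdot\E\|\hat a-Ap_\theta\|^2\ge\frac1{t^2}-O_\eps(1/Q).
\]
\end{lemma}

\begin{proof}
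Let $g\in H$ be a unit vector and let $L$ take values in $[1,\lambda]$. We apply Theorem~\ref{thm:subspace} with $\psi(z)=(z-t)_+$, and then \eqref{eq:t}:
\[
\E[(g-t)L]\le\E[g-t]+(\lambda-1)\E(g-t)_+\le-t+(\lambda-1)\Big(\E(Z-t)_++\frac1Q\Big)=\frac{\lambda-1}Q .
\]
Since $\E L\ge1$, this shows $\tau\le t+(\lambda-1)/Q$.

The queries are also indexed by $U$, so we may take $e_j=f_j$ in Lemma~\ref{lem:vt}. Then $D=D(\tilde K)\ge1-2/Q$. Also $m\le k$, and $f_{\max}^2\le k$ because $|f(x)|^2/k$ is a diagonal entry of an orthogonal projection. Therefore
\[
n\cdot\E\|\hat a-Ap_\theta\|^2\ge\frac{(1-2/Q)^2}{\big(t+(\lambda-1)/Q\big)^2/(1-1/Q)^2+\pi^2/Q}=\frac1{t^2}-O_\eps(1/Q).\qedhere
\]
\end{proof}

Taking $Q$ large in terms of $\eps$ and $\eta$, Claim~\ref{clm:tests} and Lemmas~\ref{lem:yes} and~\ref{lem:no} give the gap theorem.

\begin{theorem}\label{thm:gap}
For every $\eps>0$ and $\eta>0$, there are a constant $C$ and a randomized polynomial-time reduction that, given a formula $\Phi$, either rejects or outputs a workload $A\in[0,1]^{k\times k}$ with $r(A)^2\le\eta$. It has the following properties.
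\begin{itemize}
\item If $\Phi$ is satisfiable, then with probability at least $0.99$ it outputs a workload that has an unbiased, non-interactive, private-coin $\eps$-LDP protocol with $2\log_2k+O(1)$ bits per user and, for every $n$,
\[
n\cdot\risk\le\frac{4e^\eps}{(e^\eps-1)^2}+\eta .
\]
\item If $\Phi$ is unsatisfiable and it outputs a workload, then every $\eps$-LDP protocol for that workload with $n\ge Ck^3$ users has
\[
n\cdot\risk\ge\frac1{t^2}-\eta .
\]
\end{itemize}
\end{theorem}

A scheme need not know its own error, so one more step is needed to rule out efficient schemes.

\begin{theorem}\label{thm:main}
Let $\eps>0$ and $1\le\rho'<\rho(\eps)$. Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, no randomized polynomial-time algorithm approximates $\OPT(A)$ within a factor $\rho'$, and no polynomial-time scheme achieves factor $\rho'$.
\end{theorem}

\begin{proof}
The first statement follows from Theorem~\ref{thm:gap} with small $\eta$. For the second, suppose a scheme achieves factor $\rho'$ with additive constant $C'$. Since $\rho'/\sinh^2(\eps/2)<1/t^2$, we can choose $\eta$ so that
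\[
\rho'\left(\frac1{\sinh^2(\eps/2)}+\eta\right)+C'\eta\le\frac1{t^2}-5\eta .
\]
Given $\Phi$, run the reduction, and answer ``unsatisfiable'' if it rejects. Otherwise let $n$ be polynomially large, at least $Q^3k^3$ and large enough for the guarantee of the scheme to apply. Draw $\theta$ from the prior of Lemma~\ref{lem:no}, draw $n$ samples from $p_\theta$, and simulate the scheme. Clip the entries of its output to $[0,1]$, and record the loss $\|\hat a-Ap_\theta\|^2\in[0,1]$. Clipping preserves privacy and does not increase the loss. The prior is determined by $H$, so this experiment can be carried out in polynomial time, with exponentially small error in its expected value.

If $\Phi$ is unsatisfiable, $n$ times the expected loss is at least $1/t^2-\eta$ by Lemma~\ref{lem:no}. If $\Phi$ is satisfiable and the reduction succeeded, it is at most $1/t^2-5\eta$. With $O(n^2/\eta^2)$ repetitions we estimate this quantity to within $\eta$ with probability $0.99$. This decides satisfiability in randomized polynomial time.
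\end{proof}

\appendix

\section{Finite precision for \fpu}\label{sec:precision}

We explain why the scheme of Section~\ref{sec:alg} can be run with finitely many random bits while remaining exactly $\eps$-LDP. If all columns of $A$ are equal, there is nothing to estimate. Otherwise, for any constant $\eta'>0$, a feasible solution of the semidefinite program with $\Sigma\succ0$ and $\tr\Sigma\le(1+\eta')\gamma(A)^2$ can be found in polynomial time. We take $F=\Sigma^{1/2}$.

Let $b$ be a power of two. Round the message $z$ to the nearest point of the grid of mesh $2^{-b}$ in $[-b,b)^{d+1}$, and let $N_b$ be the number of grid points. Rounding preserves privacy. In time polynomial in $b$ and the size of $A$, a user can sample the rounded message up to total variation error
\[
\zeta=\frac{\lambda-1}{\lambda+1}\cdot\frac{2^{-b}}{N_b}.
\]
The resulting probabilities satisfy the privacy inequality up to an additive $(\lambda+1)\zeta$. With probability $2^{-b}$, the user sends a uniform grid point instead. This adds $2^{-b}/N_b$ to every probability, which creates a slack of $(\lambda-1)2^{-b}/N_b=(\lambda+1)\zeta$. So the randomizer is exactly $\eps$-LDP.

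The real and ideal messages can be coupled so that their root mean square distance is $\mathrm{poly}(b,d)\,2^{-b/2}$. Take $b$ to be a large enough multiple of $\log(2nd)$, and let the server compute with matching precision. The root mean square error of the estimate then changes by at most $\eta'\gamma(A)/\sqrt n$. Since $r(A)\le\gamma(A)$, this adds $O_\eps(\eta')\gamma(A)^2=O_\eps(\eta')\OPT(A)$ to \eqref{eq:upper}. Choosing $\eta'$ small gives Theorem~\ref{thm:alg}.

\section{The fixed dataset setting}\label{sec:fixed}

In \cite{FNNT22} the dataset is arbitrary, and the target is its empirical histogram. To match this, let $\risk'$ be the maximum over datasets of $\E\|\hat a-\frac1n\sum_ia_{X_i}\|^2$. Define $\OPT'$ and the factor of a scheme using $\risk'$ in place of $\risk$. We show that the threshold is again $\rho(\eps)$. By the triangle inequality, every protocol satisfies
\begin{equation}\label{eq:tri}
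\sqrt{n\cdot\risk}\le\sqrt{n\cdot\risk'}+r(A),
\end{equation}
and so $\sqrt{\OPT}\le\sqrt{\OPT'}+r(A)$.

The analysis of \fpu{} bounds the error conditionally on the data. It therefore gives
\[
n\cdot\risk'\le(\rho(\eps)+\eta)\OPT(A)\le(\rho(\eps)+2\eta)\OPT'(A)+O_{\eps,\eta}(1)\,r(A)^2 ,
\]
so every factor above $\rho(\eps)$ is achieved.

For the converse, Lemma~\ref{lem:yes} holds for each input separately. So in the satisfiable case of Theorem~\ref{thm:gap} we have $\OPT'(A)\le1/\sinh^2(\eps/2)+\eta$. By \eqref{eq:tri} and $r(A)^2\le\eta$, a scheme that achieves factor $\rho'$ for fixed datasets has $n\cdot\risk\le\rho'/\sinh^2(\eps/2)+O(\sqrt\eta)$ on these workloads. If $\rho'<\rho(\eps)$ and $\eta$ is small, this is below $1/t^2-5\eta$, and the proof of Theorem~\ref{thm:main} gives $\mathsf{NP}\subseteq\mathsf{BPP}$.

\end{document}
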